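\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{nota}{Notations}
\newtheorem*{assumpt}{Assumptions}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Wr}{W_{\rm row}}
\newcommand{\Wc}{W_{\rm col}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}

\title{Linear-Time Consistency at the Sharp Threshold for the\\ Latent Block Model with Many Small Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Largest Gaps} algorithm of Brault and Channarond consistently estimates the numbers of classes, the two partitions and the parameters of a binary latent block model, provided that the marginals of the matrix separate the classes. We obtain the same conclusion without this proviso, in $O(nd)$ operations for an $n\times d$ matrix, down to the information-theoretic threshold. The longer side of the matrix is assumed to have few classes, none of them rare. The other side may have up to $n/(2\log n)$ classes, of any expected sizes above $2\log n$. The block probabilities are arbitrary in $[0,1]$, may vary with $n$, and need not have the same order of magnitude. The threshold is given by Chernoff divergences corrected by the class sizes. Below it, every estimator fails with probability tending to one.

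\medskip\noindent\textbf{Keywords:} Latent Block Model, Largest Gaps, model selection, exact recovery.
\end{abstract}

\section{Introduction}

Co-clustering looks for partitions of the rows and of the columns of a matrix whose product cuts it into homogeneous blocks. Its standard probabilistic model is the Latent Block Model (LBM) \cite{GN}, usually fitted by an iterative algorithm that is run again for each candidate number of blocks \cite{KBCG}. Adapting \cite{CDR}, Brault and Channarond \cite{BC} proposed the much cheaper algorithm \emph{Largest Gaps} (LG), which sorts the row and column means and cuts at the large gaps. Their main result \cite[Theorem 2]{BC} shows that model selection, classification and estimation are all consistent. It assumes a fixed parameter, expected means that differ between any two classes of the same side, $\log n=o(d)$ and $\log d=o(n)$. Their Theorem 3 lets the parameter vary, as long as the expected row means stay $\sqrt{8\log n/d}$ apart, and likewise for the columns.

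Sharp thresholds for exact classification are known for slower or more specialized methods. In the Stochastic Block Model, Abbe and Sandon \cite{AS1,AS2} found the threshold and attained it in quasi-linear time with unknown parameters, for fixed proportions and probabilities of order $\log n/n$. Liu, Wang and Yue \cite{LWY} attain it by variational EM, for a fixed number of classes and a single scale of probabilities. The closest result for the LBM is that of Zhou and Amini \cite{ZA}, who reach the oracle error rate when the numbers of classes are given. Near the threshold, their condition (A4) forces the numbers of classes, their imbalance, the ratio between block means and the aspect ratio to be at most logarithmic. Recovery of one side alone is studied in \cite{NST,BT}, up to constant factors, and in \cite{LG}, for probabilities bounded away from $0$ and $1$. Qing \cite{Q} gives sufficient conditions for growing numbers of unbalanced classes, under a rank assumption which prevents the recovered side from having more classes than the other. Neumann \cite{N} recovers tiny clusters on one side in a model with two probabilities, without a sharp threshold.

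We propose an algorithm, \emph{Block Gaps}, of complexity $O(nd)$ (Section \ref{sec:algo}). Under conditions on the dimensions and the class sizes (Section \ref{sec:ass}), it gives the full conclusion of \cite[Theorem 2]{BC} above an explicit threshold, and no method does so below (Section \ref{sec:cons}). No assumption is made on the marginals, on the rank, or on ratios of block probabilities. To our knowledge, a sharp threshold for a general LBM with polynomially many classes, or with classes of logarithmic size, was not known even without a constraint on the running time. Examples are given in Section \ref{sec:ex} and the limits of the result in Section \ref{sec:concl}. The proofs are in the appendices.

\section{Notations and model}

The row labels $z_1,\dots,z_n$ have law $\pi$ on $\{1,\dots,g\}$, the column labels $w_1,\dots,w_d$ have law $\rho$ on $\{1,\dots,m\}$, and all labels are independent. Given the labels, the observed entries $X_{ij}$ are independent Bernoulli variables with means $\alpha_{z_iw_j}$, where $\alpha\in[0,1]^{g\times m}$. We write $\theta=(\pi,\rho,\alpha)$, and $\alpha_k$ for the $k$th row of $\alpha$. The class sizes are $n_k$ and $d_\ell$, and
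\[N_k=n\pi_k,\qquad L=\log n.\]
Limits are taken as $n\to\infty$, and $d,g,m,\theta$ may all depend on $n$. ``With high probability'' (w.h.p.) means with probability tending to one.

For $p,q\in[0,1]$, let $\kl(p,q)$ be the Kullback--Leibler divergence between the Bernoulli laws with means $p$ and $q$. For $0<s<1$, put
\begin{gather*}
\phi(p)=\arcsin\sqrt p,\qquad h(p,q)=|\phi(p)-\phi(q)|,\qquad \sigma(p)=\sqrt{p(1-p)},\\
c_s(p,q)=-\log\big[p^sq^{1-s}+(1-p)^s(1-q)^{1-s}\big]\in[0,\infty].
\end{gather*}
For $p,q\in[0,1]^n$ and $x,y\in[0,1]^m$, put
\[H(p,q)^2=\sum_{i}h(p_i,q_i)^2,\qquad \dist(x,y)^2=\sum_\ell d_\ell\,h(x_\ell,y_\ell)^2,\qquad \Lambda(x,y)=\sum_\ell d_\ell\kl(x_\ell,y_\ell).\]
Finally, $K=K_n$ is any sequence of integers with $K\to\infty$ and $K\le L^{c_0}$ for large $n$, where $c_0>0$ is a sufficiently small absolute constant. One may take $K=\lceil\log\log n\rceil$. It is the only input of the algorithm besides $X$.

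\section{Algorithm \emph{Block Gaps}}\label{sec:algo}

\subsection{Main ideas}

As in \cite{N}, the side with large classes, here the columns, is treated first. Once its partition is known, row $i$ is summarized by its \emph{block marginals} $x_i\in[0,1]^m$, the means of its entries in each column class. These are the degree profiles of \cite{AS1}.

The threshold of LG is of order $\sqrt L$ standard deviations, comparable to the width of a whole class. The gaps inside a class are in fact much smaller, a phenomenon known for Gaussian samples \cite{P}. We show that the rows of class $k$ fill the convex set $\{x:\Lambda(x,\alpha_k)\le\log n_k\}$ at a resolution $o(\sqrt L)$, and that few rows lie far from this set. Above the threshold, distinct classes are at distance at least of order $\sqrt L$. Cutting at the gaps therefore gives exactly one large component per class, whatever the number and the sizes of the classes. The remaining rows are attached by a likelihood score.

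The columns are classified by successive splits, as for mixtures in \cite{AM}. In each current cluster, the rows are rescaled by their estimated standard deviations, in the spirit of \cite{DHM}. A low-rank approximation then estimates the mean vector of each class, with an error that is small compared with the diameter of the cluster. This reveals the largest gaps between classes, and the smaller ones are found in later rounds. Columns are assigned by likelihood ratio tests in which the two hypotheses are first moved slightly towards each other, a device from robust testing \cite{B}.

\subsection{Algorithm}

\paragraph{Columns.} Fix $K$ disjoint sets $C_1,\dots,C_K$ of $\lfloor d/K^2\rfloor$ columns, called folds. Start with all columns in one cluster. In round $t=1,\dots,K$, apply the following steps to each cluster $\mathcal C$, with $\cT=\mathcal C\cap C_t$.
\begin{itemize}
\item[(a)] Let $\bar x_i$ be the mean of row $i$ over $\cT$. Set $v_0=L^{2/3}/d$, $\hat v_i=\sigma(\bar x_i)^2+v_0$ and $Y=(X_{ij}/\sqrt{\hat v_i})_{i\le n,\,j\in\cT}$. Draw a standard Gaussian $|\cT|\times2K$ matrix $\Omega$. Let $\hat Y$ be obtained by projecting the columns of $Y$ orthogonally on the range of $(YY^\top)^{\lceil L\rceil}Y\Omega$.
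\item[(b)] Draw $K^2$ \emph{pivots} from $\cT$, uniformly and independently. The profile $\hat p^a$ of pivot $a$ is the vector $(\sqrt{\hat v_i}\,\hat Y_{ia})_{i\le n}$, clipped to $[0,1]^n$.
\item[(c)] Let $\tau=K^{-2}\max\{\sqrt{\log d},\ \max_{a,b}H(\hat p^a,\hat p^b)\}$. Link $a$ and $b$ if $H(\hat p^a,\hat p^b)\le\tau$. The connected components are called groups.
\item[(d)] Let $\gamma=K^{-1/4}$. A column \emph{prefers} $a$ to $b$ if its product Bernoulli likelihood is strictly larger under $(1-\gamma)\hat p^a+\gamma\hat p^b$ than under $\gamma\hat p^a+(1-\gamma)\hat p^b$, the coordinates with $\hat p^a_i=\hat p^b_i$ being ignored. Send each column of $\mathcal C\setminus C_t$ to the group containing a pivot that it prefers to all pivots outside that group. There is at most one such group. The resulting sets of columns replace $\mathcal C$.
\end{itemize}
This partitions the columns outside the folds. Run it a second time with $K$ new folds, disjoint from the first ones, and merge the clusters of the two runs that share a column. This defines $\hat w$ and $\hat m$.

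\paragraph{Rows.} In the next two steps, $x_i$, $d_\ell$ and $\Lambda$ are computed from $\hat w$.
\begin{itemize}
\item[(e)] Let $r=\sqrt L/K$. Give row $i$ the cell $\big(\lfloor\sqrt{d_\ell}\,\phi(x_{i\ell})/(4r)\rfloor\big)_\ell\in\mathbb Z^{\hat m}$. Link two rows if their cells differ by at most $1$ in every coordinate. The components with more than $K^3$ rows are the \emph{cores}, and $\hat g$ is their number.
\item[(f)] For a core $\cG$, let $x_\cG$ be the mean of its $x_i$, and let
\[\mathcal B_\cG=\{y\in[0,1]^{\hat m}:\sqrt{d_\ell}\,h(y_\ell,x_{\cG,\ell})\le K^2\text{ for all }\ell\}.\]
Attach each row $i$ outside the cores to the core with the smallest score $\min_{y\in\mathcal B_\cG}\Lambda(x_i,y)-\log|\cG|$. This defines $\hat z$.
\end{itemize}
The minimum in (f) is attained at the coordinatewise projection of $x_i$ on the box $\mathcal B_\cG$. If any step is undefined, the trivial partitions are returned.

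\paragraph{Estimator of $\theta$.} The estimator $\hat\theta$ consists of the class frequencies and the block means under $(\hat z,\hat w)$.

\paragraph{Complexity of the algorithm.} Operations on real numbers, random draws and table look-ups have unit cost. Step (a) makes $O(KL)$ matrix--vector products on a small part of the matrix. Since the entries are binary, the tabulation method of \cite{ADKF} saves a factor $L$ on each product. The total is $O(nd)$, as detailed in Appendix \ref{app:end}.

\section{Assumptions on the model parameters}\label{sec:ass}

\begin{nota}
For two row classes $k\ne k'$, let
\begin{equation}\label{eq:J}
J_{kk'}=\sup_{0<s<1}\Big\{d\sum_\ell\rho_\ell\,c_s(\alpha_{k\ell},\alpha_{k'\ell})-s\log(n\pi_k)-(1-s)\log(n\pi_{k'})\Big\}=J_{k'k}.
\end{equation}
Put $J_k=\min_{k'\ne k}J_{kk'}$ and
\[\Wr=\sum_{k=1}^ge^{-J_k},\]
with $\Wr=0$ if $g=1$. The quantity $\Wc$ is defined in the same way from the transposed model.
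\end{nota}

The quantity $\Wr$ plays the role of the expected number of rows misclassified by someone who knows $\theta$ and $w$. It replaces the smallest gap between expected means used in \cite{BC}.

\begin{assumpt}
For all large $n$,
\[n\le Kd,\qquad \rho_{\min}\ge1/K,\qquad n\pi_{\min}\ge2\log n.\tag{A.1}\]
Moreover,
\[\log d=O(n\pi_{\min}),\quad\text{or the entries of $\alpha$ stay bounded away from $1$.}\tag{A.2}\]
\end{assumpt}

Assumption (A.1) asks that the side with few classes not be much shorter than the other. The logarithm in its last inequality cannot be dropped in general: if all row classes have expected size about $\frac12\log n$, then w.h.p.\ one of them is empty. Assumption (A.2) follows from (A.1) whenever $d$ is at most polynomial in $n$.

\section{Consistency}\label{sec:cons}

\subsection{Label switching}

We write $\hat z\equiv z$ when the two label vectors define the same partition. When $(\hat g,\hat m)=(g,m)$, $\hat z\equiv z$ and $\hat w\equiv w$, the estimated classes are given the names of the true ones, and $d^\infty(\hat\theta,\theta)$ is the largest difference between corresponding coordinates. Otherwise it is $+\infty$.

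\subsection{Consistency of the estimators}

\begin{theorem}[Consistency]\label{th:main}
Assume (A.1) and (A.2). Suppose that, for some fixed $\varepsilon>0$ and all large $n$,
\[\Wr\le n^{-\varepsilon}\qquad\text{and}\qquad\Wc\le d^{-\varepsilon}.\]
Then, for every $t>0$, the output of Block Gaps satisfies
\[\Pp\big(\hat g\ne g\text{ or }\hat m\ne m\text{ or }\hat z\not\equiv z\text{ or }\hat w\not\equiv w\text{ or }d^\infty(\hat\theta,\theta)>t\big)\longrightarrow0.\]
Moreover, w.h.p.\ the algorithm makes at most $Cnd$ operations, where $C$ is an absolute constant.
\end{theorem}

The proof is in Appendix \ref{app:A}. The algorithm does not use $\varepsilon$. Halting it after $Cnd$ operations turns the time bound into a worst-case bound.

\subsection{Impossibility below the threshold}

\begin{theorem}[Converse]\label{th:conv}
Assume (A.1) and fix $\varepsilon>0$. If $\Wr\ge n^\varepsilon$ for all large $n$, then $\Pp(\hat z\equiv z)\to0$ for every estimator $\hat z$, even one that is given $\theta$ and $w$. If $\Wc\ge d^\varepsilon$ for all large $n$, then $\Pp(\hat w\equiv w)\to0$ for every estimator $\hat w$, even one that is given $\theta$ and $z$.
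\end{theorem}

The proof is in Appendix \ref{app:B}. Under (A.1) and (A.2), consistency is thus decided by the sign of
\[\max\Big\{\frac{\log\Wr}{\log n},\ \frac{\log\Wc}{\log d}\Big\}\]
whenever this quantity stays away from zero.

\subsection{Consistency when the model parameters are fixed}

\begin{corollary}\label{cor}
Let $\theta$ be fixed, with positive proportions, and suppose that $\alpha$ has no two equal rows and no two equal columns. Transpose the matrix if necessary so that $n\le d$, and put
\[I=\min_{\ell\ne\ell'}\ \sup_{0<s<1}\ \sum_k\pi_k\,c_s(\alpha_{k\ell},\alpha_{k\ell'})\in(0,\infty].\]
The conclusion of Theorem \ref{th:main} holds if $\limsup(\log d)/n<I$. No procedure is consistent if $\liminf(\log d)/n>I$.
\end{corollary}

The proof is in Appendix \ref{app:C}. Distinct expected means imply distinct rows and columns of $\alpha$, so the corollary covers every case of \cite[Theorem 2]{BC}. It also covers the checkerboard $\alpha=\left(\begin{smallmatrix}a&b\\b&a\end{smallmatrix}\right)$, $a\neq b$, with equal proportions, which is excluded there, and matrices of exponential aspect ratio.

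\section{Examples}\label{sec:ex}

In these examples $n=d$. We use the expansion $c_s(p,q)\sim2s(1-s)h(p,q)^2$, valid when $p-q\to0$ inside a compact subset of $(0,1)$.

\paragraph{Many classes.} Take $m=3$ and $g=\lfloor n/(2L)\rfloor$, with equal proportions. Let the vectors $(\phi(\alpha_{k\ell}))_\ell$ be distinct points of the lattice $a\sqrt{L/n}\,\mathbb Z^3$ inside $[0.1,0.2]\times[0.3,0.4]\times[0.5,0.6]$, each adjacent to another one. Then $\Wc$ is exponentially small and $\Wr=n^{1-a^2/6+o(1)}$. All classes are found in linear time if $a>\sqrt6$, and this is impossible if $a<\sqrt6$. By comparison, \cite[Theorem 3]{BC} needs $g\le1+\sqrt{n/(8L)}$.

\paragraph{A rare class.} Take $m=1$, $g=2$, $N_2=n^\beta$ with $0<\beta<1$, $\alpha_{11}=1/2$ and $h(\alpha_{11},\alpha_{21})=a\sqrt{L/n}$. The threshold is $a=(1+\sqrt\beta)/\sqrt2$, whereas the Chernoff divergence without the correction in \eqref{eq:J} would give $\sqrt2$. The same effect is known for a single hidden community \cite{HWX}.

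\paragraph{Two scales.} Take equal proportions and $\alpha=\left(\begin{smallmatrix}1/2&1/2\\aL/n&bL/n\end{smallmatrix}\right)$. The threshold is $\sup_s\{sa+(1-s)b-a^sb^{1-s}\}=2$. Here the expected column means differ by $O(L/n)$, while the observed ones fluctuate on the scale $n^{-1/2}$.

\section{Conclusion and discussion}\label{sec:concl}

Applied to block marginals, the search for gaps leads to the information-theoretic threshold at the same order of cost as LG. It also selects the number of classes when that number is almost linear in $n$.

Three limits should be noted. First, the critical window is not treated. Second, one side must have few classes, so our result does not contain the part of \cite[Theorem 3]{BC} that lies outside (A.1). Some such restriction appears necessary for fast algorithms. With $n=d$, one class of size about $n^{1/3}$ on each side, probability $1$ in their common block and $1/2$ elsewhere, $\Wr$ and $\Wc$ are tiny. Yet this is the planted biclique problem, for which no polynomial algorithm is known. Third, the tuning is chosen for the asymptotic proof. We have run no simulations and make no claim for matrices of moderate size.

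\appendix

\section{Proof of Theorem \ref{th:main}}\label{app:A}

We treat the columns (Proposition \ref{pr:col}), then the rows given the true column partition (Proposition \ref{pr:row}), and last the parameters and the running time. We assume $\varepsilon\le1$, put $s_0=\varepsilon/100$, and take $n$ large.

\subsection{Inequalities for Bernoulli laws}

Writing $h=h(p,q)$, we have
\begin{gather}
\tfrac15h\,(\sigma(p)+h)\le|p-q|\le h\min\{1,2\sigma(p)+h\},\qquad|\sigma(p)-\sigma(q)|\le h,\label{e1}\\
h^2\le2c_{1/2}(p,q)\le\kl(p,q),\qquad 2\min(s,1-s)\,c_{1/2}\le c_s\le2c_{1/2},\label{e2}\\
h\Big(p,\sum_au_aq_a\Big)^2\le2\sum_au_a\,h(p,q_a)^2\quad\text{for probability weights }u_a.\label{e3}
\end{gather}
For \eqref{e1}, use $\sigma=\frac12\sin2\phi$ and $|p-q|=\sin h\,\sin(\phi(p)+\phi(q))$. The last factor lies between $\max\{\sigma(p),\sin h\}$ and $2\sigma(p)+h$. For \eqref{e2}, use $c_{1/2}=-\log\cos h$, Jensen's inequality, and the fact that $s\mapsto c_s$ is nonnegative and concave, or identically infinite. For \eqref{e3}, note that $q\mapsto1-\cos h(p,q)$ is convex and lies between $h^2/4$ and $h^2/2$. In particular, $\dist^2\le\Lambda$.

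If $F$ is concave on $(0,1)$ and $s'=(1-2s_0)s+s_0$, then $s'\in[s_0,1-s_0]$ and
\begin{equation}\label{e4}
F(s')\ge(1-2s_0)F(s)+2s_0F(1/2).
\end{equation}
If $\bar x$ is the mean of $\nu$ independent Bernoulli variables, Hoeffding's inequality \cite[Theorem 1]{H} gives
\begin{equation}\label{e5}
\Pp\big(\nu\kl(\bar x,\E\bar x)\ge u\big)\le2e^{-u}.
\end{equation}

The next lemma lets us perturb the parameters without any lower bound on them.

\begin{lemma}[Stability]\label{lem:stab}
For all $\eta\in(0,1]$ and $B>0$ there is $C=C(s_0,\eta,B)$ such that, for all $s\in[s_0,1-s_0]$ and $p,q,p',q',x,y\in[0,1]$,
\[\min\{c_s(p,q),B\}\le(1+\eta)\big[s\kl(x,p')+(1-s)\kl(y,q')\big]+C\big[h(p,p')^2+h(q,q')^2+h(x,y)^2\big].\]
\end{lemma}

\begin{proof}
Let $\kappa$ be the first bracket and $\xi=h(p,p')+h(q,q')+h(x,y)$. We may assume $\kappa<\infty$ and, exchanging $0$ and $1$ if necessary, $p>q$. Put $\psi_p(t)=\log(1-p+pe^t)$ and
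\[G(t)=-s\,\psi_p(-(1-s)t)-(1-s)\,\psi_q(st),\qquad t^*=\log\frac{p(1-q)}{q(1-p)}\in(0,\infty].\]
Direct computation gives $G(0)=0$ and $G(t^*)=c_s(p,q)$, as a limit if $t^*=\infty$. Also $G'=s(1-s)\Delta$, where $\Delta=a-b$, $a=\psi_p'(-(1-s)t)$ and $b=\psi_q'(st)$. On $[0,t^*)$ we have $\Delta\ge0$ and
\[\Delta'=-(1-s)a(1-a)-sb(1-b)\le-s_0\Delta(1-\Delta),\]
because $a(1-a)+b(1-b)-\Delta(1-\Delta)=2b(1-a)\ge0$.

Let $T=\max\{4B/s_0,\,6/(s_0\eta)\}$ and $t=\min(T,t^*)$. We claim that
\begin{equation}\label{e6}
\min\{c_s(p,q),B\}\le(1+\eta/3)\,G(t).
\end{equation}
This is clear if $t^*\le T$. If $t^*>T$ and $\Delta(T)\ge1/2$, then $G(T)\ge s_0T/4\ge B$. In the remaining case, $\Delta'\le-s_0\Delta/2$ on $[T,t^*)$, so
\[\int_T^{t^*}\Delta\le\frac{2\Delta(T)}{s_0}\le\frac2{s_0T}\int_0^T\Delta,\]
and \eqref{e6} follows.

Now use $\kl(x,p')\ge ux-\psi_{p'}(u)$ with $u=-(1-s)t$, and the same inequality for $(y,q')$ with $u=st$. Since $|\partial_p\psi_p(u)|\le e^{|u|}-1\le e^Tt$ for $|u|\le t$, we get
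\[G(t)\le\kappa+e^Tt\,\big(|x-y|+|p-p'|+|q-q'|\big).\]
By \eqref{e2}, applied along the chain $p,p',x,y,q',q$, all six points are within $h$-distance $R=\xi+2\sqrt{\kappa/s_0}$ of $p$. By \eqref{e1}, the last parenthesis is at most $\xi(2\sigma(p)+3R)$.

For $0\le u\le t$, the point $p_u=\psi_p'(-u)$ stays in $[q,p]$, and $\phi(p_u)$ decreases at speed $\sigma(p_u)/2\ge e^{-T/2}\sigma(p)/2$. Hence $t\sigma(p)\le2e^{T/2}h(p,q)\le2e^{T/2}R$. Therefore
\[G(t)\le\kappa+C'\xi R\le(1+\eta/3)\kappa+C''\xi^2,\]
with constants depending only on $s_0,\eta,B$. Combine this with \eqref{e6}.
\end{proof}

\subsection{Typical labels}

Let $p^\ell=(\alpha_{z_i\ell})_{i\le n}$ be the mean vector of a column of class $\ell$.

\begin{lemma}\label{lem:lab}
There is a constant $B\ge2$ such that the following hold w.h.p. Items (i) and (ii) need only (A.1).
\begin{itemize}
\item[(i)] $N_k/10\le n_k\le3N_k$ for all $k$. In particular $n_k\ge L/5$.
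\item[(ii)] $|d_\ell-d\rho_\ell|\le d\rho_\ell/K$ for all $\ell$. Every column class makes up at least a fraction $1/(2K)$ of every fold, and has a column outside all $2K$ folds.
\item[(iii)] For every ordered pair $\ell\ne\ell'$ there is $s\in[s_0,1-s_0]$ with
\[\sum_i\min\{c_s(p_i^\ell,p_i^{\ell'}),B\}\ge(1+\varepsilon/3)\log d.\]
\end{itemize}
\end{lemma}

\begin{proof}
By the multiplicative Chernoff bounds, (i) fails for a given $k$ with probability at most $2e^{-0.66N_k}\le2n^{-1.3}$. Item (ii) consists of $O(K^2)$ events, each failing with probability at most $e^{-\sqrt n}$ by Hoeffding's inequality, since $d\ge n/K$.

For (iii), let $f(s)=\sum_kN_kc_s(\alpha_{k\ell},\alpha_{k\ell'})$. From $\Wc\le d^{-\varepsilon}$ and $\rho_{\min}\ge1/K$ we get $\sup f\ge(1+\varepsilon)\log d-\log K$. By \eqref{e4}, $f(s)\ge(1+\varepsilon/2)\log d$ for some $s\in[s_0,1-s_0]$. By (A.2), we can choose $B$ so that either $Bn\pi_{\min}\ge2\log d$ or all the $c_s$ are at most $B$. Put $b_k=\min\{c_s(\alpha_{k\ell},\alpha_{k\ell'}),B\}$. In both cases, $\mu=\sum_kN_kb_k\ge(1+\varepsilon/2)\log d$. Moreover
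\[\E\Big|\sum_kn_kb_k-\mu\Big|\le\sum_k\sqrt{N_k}\,b_k\le\mu/\sqrt L.\]
So $\sum_kn_kb_k\ge(1-1/K)\mu$ for all pairs, except with probability $K^3/\sqrt L\to0$.
\end{proof}

In the next two subsections we condition on labels satisfying (i)--(iii). All bounds are uniform over such labels. Lemma \ref{lem:stab} with $p'=q'=x=y=p$, together with (iii), gives a constant $c_1>0$ such that
\begin{equation}\label{e7}
H(p^\ell,p^{\ell'})\ge c_1\sqrt{\log d}\qquad(\ell\ne\ell').
\end{equation}

\subsection{Classification of the columns}

We use two published bounds. Here $\|\cdot\|$ is the operator norm.
\begin{itemize}
\item Let $Z$ be an $a\times b$ matrix with independent centered entries bounded by $\beta$ in absolute value, whose variances sum to at most $V$ in each row and each column. Then $\E\|Z\|\le C(\sqrt V+\beta\sqrt{\log(a+b)})$ with $C$ absolute. This is \cite[Corollary 3.12 and Remark 3.13]{BvH}, applied to the symmetric dilation of $Z$.
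\item Let $Y$ be a fixed $a\times b$ matrix with singular values $s_1\ge s_2\ge\cdots$, and let $2\le K\le\min(a,b)/2$. If $\hat Y$ is defined as in step (a) with exponent $q$, then \cite[Theorem 1.2]{HMT}
\[\E\|Y-\hat Y\|\le\Big[1+4\sqrt{2\min(a,b)/(K-1)}\Big]^{1/(2q+1)}s_{K+1}.\]
For $a=n$ and $q=\lceil L\rceil$, this is at most $2s_{K+1}$.
\end{itemize}

\begin{lemma}[Profiles]\label{lem:prof}
Fix a fold and a nonempty set $A$ of column classes. Let $\cT$ be the set of columns of the fold whose class is in $A$. Put $D=\max_{\ell,\ell'\in A}H(p^\ell,p^{\ell'})$ and $D_+=\max(D,\sqrt{\log d})$. With probability $1-O(K^{-3})$, steps (a) and (b) give a pivot in every class of $A$, and $H(\hat p^a,p^{w_a})\le D_+/K^3$ for every pivot $a$.
\end{lemma}

\begin{proof}
Some class has no pivot with probability at most $Ke^{-K/2}$. Write $u\lesssim v$ for $u\le K^Cv$ with $C$ absolute. We use Markov's inequality a bounded number of times, always with failure probability $K^{-3}$, and the loss is absorbed in $\lesssim$. Note that $n\lesssim d\lesssim|\cT|$ and $\log d\ge L/2$.

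Let $\bar p_i=\E\bar x_i$ and $v_i=\sigma(\bar p_i)^2+v_0$. By \eqref{e2} and \eqref{e5}, $\E H(\bar x,\bar p)^2\le2n/|\cT|$, so $H(\bar x,\bar p)\lesssim1$. For the same reason, with probability at least $1-2/n$, we have $h(\bar x_i,\bar p_i)^2\le2L/|\cT|\lesssim L^{1/3}v_0$ for all $i$. Then $v_i\lesssim L^{1/3}\hat v_i$ by \eqref{e1}.

Consider $Z_{ij}=(X_{ij}-p_i^{w_j})/\sqrt{v_i}$ for $j\in\cT$. These entries are independent, centered and bounded by $v_0^{-1/2}$. Their variances are at most $2K$, by (ii) and the concavity of $\sigma^2$. Hence
\[\|Z\|\lesssim\sqrt d+\sqrt{(\log d)/v_0}\lesssim L^{-1/3}\sqrt{d\log d}.\]
The matrix $M_{ij}=p_i^{w_j}/\sqrt{\hat v_i}$ has rank at most $K$, so
\[s_{K+1}(Y)\le\|Y-M\|\le\max_i\sqrt{v_i/\hat v_i}\ \|Z\|\lesssim L^{-1/6}\sqrt{d\log d}.\]
Conditionally on $Y$, the second cited bound gives the same estimate for $\|Y-\hat Y\|$. Since $\hat Y-M$ has rank at most $3K$, its squared Frobenius norm is $\lesssim L^{-1/3}d\log d$. The pivots are uniform and independent of $\hat Y-M$, so all of them satisfy
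\[\sum_i(\hat Y_{ia}-M_{ia})^2\lesssim L^{-1/3}\log d\le L^{-1/3}D_+^2.\]

Fix a pivot $a$, and put
\[p=p^{w_a},\qquad \xi_i=h(\hat p_i^a,p_i),\qquad u_i=|\hat p_i^a-p_i|/\sqrt{\hat v_i},\qquad \beta_i=h(p_i,\bar x_i)+\sqrt{v_0}.\]
Clipping does not increase errors, so $\sum u_i^2\lesssim L^{-1/3}D_+^2$. By \eqref{e3}, $H(p,\bar p)^2\le2D^2$, so $\sum\beta_i^2\lesssim D^2+1+L^{2/3}\lesssim D_+^2$. By \eqref{e1}, $\sqrt{\hat v_i}\le\sigma(p_i)+\beta_i$ and
\[5u_i\ge\xi_i\,\frac{\sigma(p_i)+\xi_i}{\sigma(p_i)+\beta_i}\ge\min\{\xi_i,\ \xi_i^2/\beta_i\}.\]
Thus $\xi_i^2\le25u_i^2+5u_i\beta_i$, and the Cauchy--Schwarz inequality gives $\sum\xi_i^2\lesssim L^{-1/6}D_+^2$. This is at most $D_+^2/K^6$ when $c_0$ is small enough.
\end{proof}

\begin{lemma}[Test]\label{lem:test}
Let $p,q,\hat p,\hat q\in[0,1]^n$ be deterministic, with $\hat H=H(\hat p,\hat q)>0$ and $H(p,\hat p),H(q,\hat q)\le2\hat H/K$. Let $s\in[s_0,1-s_0]$ and $\Gamma=\sum_i\min\{c_s(p_i,q_i),B\}$. A column with independent entries of means $p_i$ fails to prefer the profile $\hat p$ to the profile $\hat q$ with probability at most $e^{-(1-o(1))\Gamma}$. The term $o(1)$ depends only on $K,s_0,B$.
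\end{lemma}

\begin{proof}
Let $\tilde p=(1-\gamma)\hat p+\gamma\hat q$ and $\tilde q=\gamma\hat p+(1-\gamma)\hat q$. Let $R_i$ be the likelihood ratio of $\tilde q_i$ to $\tilde p_i$, with $R_i=1$ if $\hat p_i=\hat q_i$. Put $\xi_i=h(p_i,\hat p_i)$ and $h_i=h(\hat p_i,\hat q_i)$. We claim that
\begin{equation}\label{e8}
\log\E_{p_i}R_i^{1-s}\le-c_s(\tilde p_i,\tilde q_i)+\gamma^{-2}(4\xi_ih_i+\xi_i^2).
\end{equation}
To prove it, drop the index $i$. The case $\hat p=\hat q$ is trivial, and by symmetry we may take $\hat p<\hat q$. Then $R(1)>R(0)$ and $\hat p<\tilde p$, so
\[\E_{\hat p}R^{1-s}\le\E_{\tilde p}R^{1-s}=e^{-c_s(\tilde p,\tilde q)}.\]
Let $V=\hat q(1-\hat p)$. Since $\tilde p(1-\tilde q)\ge\gamma^2V$,
\[\frac{\E_pR^{1-s}}{\E_{\hat p}R^{1-s}}-1\le|p-\hat p|\Big(\frac{R(1)}{R(0)}-1\Big)=|p-\hat p|\,\frac{\tilde q-\tilde p}{\tilde p(1-\tilde q)}\le\frac{|p-\hat p|(\hat q-\hat p)}{\gamma^2V}.\]
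Now $|p-\hat p|\le2\xi\sqrt V+\xi^2$ by \eqref{e1}, and $\hat q-\hat p\le V$. Also $\hat q-\hat p\le2h\sqrt V$, because $\sin(\phi(\hat p)+\phi(\hat q))\le2\sqrt V$. This proves \eqref{e8}.

By Markov's inequality and the Cauchy--Schwarz inequality,
\[\log\Pp\Big(\prod_iR_i\ge1\Big)\le-\sum_ic_s(\tilde p_i,\tilde q_i)+O(\hat H^2/\sqrt K).\]
We have $c_s(\tilde p_i,\tilde q_i)=s\kl(u_i,\tilde p_i)+(1-s)\kl(u_i,\tilde q_i)$ for $u_i=\tilde p_i^s\tilde q_i^{1-s}e^{c_s(\tilde p_i,\tilde q_i)}$. By \eqref{e3}, $H(p,\tilde p)$ and $H(q,\tilde q)$ are at most $(2/K+\sqrt{2\gamma})\hat H$. Lemma \ref{lem:stab} with $x=y=u_i$ thus gives, for every fixed $\eta$,
\[\Gamma\le(1+\eta)\sum_ic_s(\tilde p_i,\tilde q_i)+o(\hat H^2).\]
Finally $\Gamma\ge s_0H(p,q)^2\ge s_0\hat H^2/4$, by \eqref{e2} and $B\ge2$. So both error terms are $o(\Gamma)$, and $\eta$ is arbitrary.
\end{proof}

\begin{proposition}\label{pr:col}
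W.h.p., $\hat m=m$ and $\hat w\equiv w$.
\end{proposition}

\begin{proof}
Consider one run. Define an ideal version of it, in which step (d) sends each column to the group containing the pivots of its own class. The ideal run is stopped if the conclusion of Lemma \ref{lem:prof} fails. At the start of round $t$, each of its clusters consists of the remaining columns of a set of classes. These sets depend only on the entries in $C_1,\dots,C_{t-1}$ and on earlier random draws. So Lemma \ref{lem:prof} applies conditionally. It is used at most $K^2$ times, so the ideal run is stopped with probability $O(1/K)$.

When the conclusion of that lemma holds, $D_+/(2K^2)\le\tau\le2D_+/K^2$. Two pivots of the same class are within $2D_+/K^3\le\tau$ of each other, so the ideal rule is well defined. Linked pivots belong to classes at distance at most $3D_+/K^2$. If there is only one group, then $D\le3D_+/K$, and by \eqref{e7} the cluster has only one class. So each round splits every cluster that has several classes. After $K\ge m$ rounds, each cluster is a single class.

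We now compare rule (d) with the ideal rule, along the ideal run. A column outside $C_1,\dots,C_t$ is independent of the profiles of round $t$. Let $a$ be the first pivot of its class, and $b$ a pivot of another group. Then $\hat H=H(\hat p^a,\hat p^b)>\tau$, so both profile errors are at most $2\hat H/K$. By Lemma \ref{lem:test} and (iii), the column fails to prefer $a$ to $b$ with probability at most $d^{-1-\varepsilon/4}$. There are at most $K^3d$ such comparisons. Hence w.h.p.\ the two rules always agree, and the actual run coincides with the ideal one.

The same holds for the second run. By (ii), merging the two runs gives the true partition.
\end{proof}

\subsection{Classification of the rows}

Here steps (e) and (f) are applied to the true column partition. Their output does not depend on the order of the column classes. On the event of Proposition \ref{pr:col} it is therefore the output of the algorithm, and no independence between the two stages is needed.

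Let $\nu\ge1$ be an integer, and let the variables $\nu d_\ell x_\ell$ be independent binomials with parameters $(\nu d_\ell,y_\ell)$. By \eqref{e5}, $\E\exp\{(1-1/L)\nu d_\ell\kl(x_\ell,y_\ell)\}\le2L$. Consequently,
\begin{equation}\label{e9}
\Pp\big(\nu\Lambda(x,y)\ge u\big)\le(2L)^me^{3-u}\le e^{\sqrt L-u}\qquad(0\le u\le3L).
\end{equation}
Put $u_k=\log N_k+\min(J_k,2L)-\varepsilon L/2$. As $J_k\ge\varepsilon L$, we have $0\le u_k\le3L$. By (i),
\[\sum_kn_ke^{\sqrt L-u_k}\le3e^{\sqrt L}n^{\varepsilon/2}(\Wr+1/n)\longrightarrow0.\]
Let $\bar x^k$ be the mean of the $x_i$ in class $k$. Applying \eqref{e9} with $\nu=1$ and with $\nu=n_k$, we get w.h.p.
\begin{equation}\label{e10}
\Lambda(x_i,\alpha_{z_i})\le u_{z_i}\ \text{ for all }i,\qquad\Lambda(\bar x^k,\alpha_k)\le2L/n_k\le10\ \text{ for all }k.
\end{equation}

\begin{lemma}[External gaps]\label{lem:ext}
There is a constant $c_2>0$ with the following property. Let $k\ne k'$ and $J=\min(J_{kk'},2L)$. If $x,y,a\in[0,1]^m$ satisfy
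\[\Lambda(x,\alpha_k)\le\log N_k+J-\varepsilon L/3,\qquad\Lambda(y,a)\le\log N_{k'}+J-\varepsilon L/3,\]
then $\dist(x,y)^2+\dist(a,\alpha_{k'})^2\ge c_2L$.
\end{lemma}

\begin{proof}
The function maximized in \eqref{eq:J} is concave and at least $-L$. By \eqref{e4}, it is at least $J-1-6s_0L\ge J-\varepsilon L/10$ at some $s\in[s_0,1-s_0]$. Put $A=J+s\log N_k+(1-s)\log N_{k'}\le3L$. By (ii),
\[\sum_\ell d_\ell\,c_s(\alpha_{k\ell},\alpha_{k'\ell})\ge A-\varepsilon L/9.\]
This remains true with $\min(c_s,1)$ in place of $c_s$, because every $d_\ell\ge3L$. Apply Lemma \ref{lem:stab} in each coordinate, with $\eta=\varepsilon/30$, truncation level $1$, $p=p'=\alpha_{k\ell}$, $q=\alpha_{k'\ell}$ and $q'=a_\ell$. Summing with weights $d_\ell$ gives
\[A-\varepsilon L/9\le A+\varepsilon L/10-\varepsilon L/3+C\big[\dist(x,y)^2+\dist(a,\alpha_{k'})^2\big].\qedhere\]
\end{proof}

\begin{lemma}[Internal gaps]\label{lem:int}
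W.h.p., for every $k$, all but at most $K^3$ rows of class $k$ lie in one component of step (e).
\end{lemma}

\begin{proof}
Call a row of class $k$ regular if $\Lambda(x_i,\alpha_k)\le\log n_k+r^2$. By \eqref{e9}, the number of other rows in the class is binomial with mean at most $e^{\sqrt L-r^2}\le e^{-r^2/2}$. It reaches $K^3$ with probability at most $e^{-K^3r^2/2}=n^{-K/2}$, and we take a union bound over $k$. Rows within distance $4r$ are linked in step (e). It remains to connect the regular rows of a class by such links.

If $\log n_k<r^2$, they are all within $\sqrt2\,r$ of $\alpha_k$, which suffices. Otherwise, consider the convex set
\[S=\{y:\Lambda(y,\alpha_k)\le\log n_k-r^2\},\]
which contains $\alpha_k$.

\emph{Every regular row is within $2r$ of $S$.} For a regular $x_i\notin S$, put $u=\min\{1,2r^2/\Lambda(x_i,\alpha_k)\}$ and $y=(1-u)x_i+u\alpha_k$. Convexity gives $\Lambda(y,\alpha_k)\le(1-u)\Lambda(x_i,\alpha_k)$, so $y\in S$. By \eqref{e2} and \eqref{e3}, $\dist(x_i,y)^2\le2u\Lambda(x_i,\alpha_k)\le4r^2$.

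\emph{W.h.p., every point of $S$ is within $2r$ of a row of class $k$.} Fix $y\in S$. Let $P$ and $Q$ be the laws of the block marginals of a row with block probabilities $\alpha_k$ and $y$ respectively. Let $E=\{x:\dist(x,y)\le r\}$. By \eqref{e9}, $Q(E)\ge1-1/L$. The data-processing inequality gives
\[\Lambda(y,\alpha_k)=\mathrm{KL}(Q\|P)\ge Q(E)\log\frac1{P(E)}-\log2.\]
Since $\Lambda(y,\alpha_k)\le L$, it follows that $P(E)\ge e^{-\Lambda(y,\alpha_k)-3}\ge e^{r^2-3}/n_k$. So no row of class $k$ falls in $E$ with probability at most $\exp(-e^{r^2-3})$.

In the coordinates $\sqrt{d_\ell}\,\phi(y_\ell)$, the distance is Euclidean and $S$ lies in a ball of radius $\sqrt L=Kr$. So $S$ contains an $r$-net of itself with at most $(2K+1)^m$ points. The assertion follows for all $k$ at once, since $n(2K+1)^K\exp(-e^{r^2-3})\to0$.

The relatively closed sets $\{y\in S:\dist(y,x_i)\le2r\}$, for $i$ in class $k$, thus form a finite cover of the connected set $S$. Hence the nonempty ones have a connected intersection graph. They include those of all regular rows, and two of them can meet only if the corresponding rows are within $4r$.
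\end{proof}

\begin{proposition}\label{pr:row}
W.h.p., steps (e) and (f) give $\hat g=g$ and $\hat z\equiv z$, and at most $gK^3$ rows lie outside the cores.
\end{proposition}

\begin{proof}
Work on the events of \eqref{e10} and Lemma \ref{lem:int}. Linked rows are within distance $8r\sqrt m\le8\sqrt{L/K}$. By Lemma \ref{lem:ext} with $a=\alpha_{k'}$, rows of different classes are at distance at least $\sqrt{c_2L}$. So each component lies in one class. Since $n_k\ge L/5>2K^3$, each class $k$ contains exactly one core $\cG_k$, and $N_k/20\le|\cG_k|\le3N_k$.

Next we show that $\alpha_k\in\mathcal B_{\cG_k}$. Write $\bar x^k=(1-u)x_{\cG_k}+ux'$, where $u\le5K^3/L$ and $x'$ is the mean of the other rows of the class. If there are none, take $u=0$ and $x'=\alpha_k$. By \eqref{e10} and the convexity of $\Lambda(\cdot,\alpha_k)$, both $x_{\cG_k}$ and $x'$ are within $\sqrt{3L}$ of $\alpha_k$. By \eqref{e3}, $\dist(x_{\cG_k},\bar x^k)^2\le2u\cdot12L\le120K^3$. Hence $\dist(x_{\cG_k},\alpha_k)\le\sqrt{120K^3}+\sqrt{10}\le K^2$, as required.

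Suppose that, for a row $i$ of class $k$, the score of some $\cG_{k'}$ with $k'\ne k$ is at most that of $\cG_k$. Then some $a\in\mathcal B_{\cG_{k'}}$ satisfies
\[\Lambda(x_i,a)\le\Lambda(x_i,\alpha_k)+\log\frac{60N_{k'}}{N_k}\le\log N_{k'}+\min(J_{kk'},2L)-\varepsilon L/3.\]
But $a$ and $\alpha_{k'}$ lie in the same box, so $\dist(a,\alpha_{k'})^2\le4K^5=o(L)$. This contradicts Lemma \ref{lem:ext} with $x=y=x_i$.
\end{proof}

\subsection{Parameters and running time}\label{app:end}

By Lemma \ref{lem:lab} and Propositions \ref{pr:col} and \ref{pr:row}, both partitions and both numbers of classes are correct w.h.p. Then $\hat\alpha_k=\bar x^k$, so \eqref{e1}, \eqref{e2} and \eqref{e10} give
\[\max_{k,\ell}|\hat\alpha_{k\ell}-\alpha_{k\ell}|\le\sqrt{10/\min_\ell d_\ell}\le\sqrt{20K/d}\longrightarrow0.\]
For the proportions, $\E\sum_k(n_k/n-\pi_k)^2\le1/n$ and $\E\sum_\ell(d_\ell/d-\rho_\ell)^2\le1/d$. This proves consistency.

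We count operations on the same events. Given a binary $a\times b$ matrix, cut its rows into words of $\beta=\lfloor\log_2\min(a,b)\rfloor$ bits, at cost $O(ab)$. To multiply it by a vector, tabulate the $2^\beta\le a$ subset sums for each word position, then make one look-up per word. This costs $O(ab/\beta)$ \cite{ADKF}, and the transpose is handled in the same way. All our binary matrices have $\min(a,b)\ge\sqrt n$, so each product costs $O(ab/L)$.

The matrix $Y$ is a diagonal matrix times a binary one, and $\hat Y$ is needed only at the pivots. So steps (a) and (b) cost $O(Kn|\cT|+K^3n)$ per cluster, and $O(nd)$ over all clusters and rounds. Log-likelihood ratios are affine in the column. Hence steps (c) and (d) need in total $K^{O(1)}$ products with $X^\top$ and $K^{O(1)}(n+d)$ other operations, which is $o(nd)$.

The block marginals and $\hat\theta$ cost $O(nd)$. Step (e) is done by sorting the occupied cells and searching for their $3^m$ neighbours, at cost $O(3^mmn\log n)=o(nd)$. Step (f) costs $O(g^2K^4)=O(ndK^5/L^2)=o(nd)$. \qed

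\section{Proof of Theorem \ref{th:conv}}\label{app:B}

We may assume $\varepsilon\le1$, and we put $s_0=\varepsilon/100$. We treat the rows first, with $\lambda=\log n$. The lower bound on the overlap of two classes uses the classical tilting argument of \cite{SGB}.

Call $k$ relevant if $J_k\le2\lambda$, and let $k'=k'(k)$ attain the minimum defining $J_k$. The other classes contribute at most $1$ to $\Wr$. For relevant $k$, let
\[f(s)=d\sum_\ell\rho_\ell\,c_s(\alpha_{k\ell},\alpha_{k'\ell})\le3\lambda,\qquad\tilde f(s)=\sum_\ell d_\ell\,c_s(\alpha_{k\ell},\alpha_{k'\ell}).\]
By Lemma \ref{lem:lab}(ii), w.h.p.
\begin{equation}\label{e11}
\min_\ell d_\ell\ge L/5,\qquad\tilde f(s)\le f(s)+3\lambda/K\quad\text{for all $s$ and all relevant $k$.}
\end{equation}
Condition on such a $w$. Let $P_k$ be the law on $\{0,1\}^d$ of a row of class $k$, and let $a_k(x)=N_kP_k(x)$.

\begin{lemma}[Overlap]\label{lem:over}
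For large $n$ and all relevant $k$, $\sum_x\min\{a_k(x),a_{k'}(x)\}\ge e^{-J_k-\varepsilon\lambda/2}$.
\end{lemma}

\begin{proof}
Let
\[F(s)=-\log\sum_xa_k(x)^sa_{k'}(x)^{1-s}=\tilde f(s)-s\log N_k-(1-s)\log N_{k'}.\]
This function is smooth and concave, and $-\lambda\le F\le J_k+o(\lambda)\le3\lambda$. Let $s$ maximize it on $[s_0,1-s_0]$. Define the product law $U=e^{F(s)}a_k^sa_{k'}^{1-s}$ and, on its support, $Z=\log(a_k/a_{k'})$. Then $\E_UZ=-F'(s)$ and
\begin{equation}\label{e12}
\sum_x\min(a_k,a_{k'})=e^{-F(s)}\,\E_U\exp\big(\min\{(1-s)Z,-sZ\}\big).
\end{equation}
If $s$ is interior, $\E_UZ=0$. If $s=s_0$, concavity and the bounds on $F$ give $0\le\E_UZ\le8\lambda$. If $s=1-s_0$, they give $-8\lambda\le\E_UZ\le0$. In all cases, the minimum in the exponent of \eqref{e12} is at least $-8s_0\lambda-|Z-\E_UZ|$.

Up to a constant, $Z$ is a sum of independent log-likelihood ratios $Z_j$, one per entry. Let $b_j=c_s(\alpha_{kw_j},\alpha_{k'w_j})$. As $s\pm s_0\in[0,1]$, H\"older's inequality gives $\E_Ue^{\pm s_0Z_j}\le e^{b_j}$. The function $y\mapsto\cosh\sqrt y$ is convex, so
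\[s_0(\E_UZ_j^2)^{1/2}\le\operatorname{arccosh}(e^{b_j})\le b_j+\sqrt{2b_j}.\]
Since $b_j\le\tilde f(s)/\min_\ell d_\ell$, we obtain
\[\operatorname{Var}_UZ\le s_0^{-2}\Big(4\tilde f(s)+\frac{2\tilde f(s)^2}{\min_\ell d_\ell}\Big)=o(\lambda^2).\]
By Chebyshev's inequality, \eqref{e12} is at least $\frac12\exp(-J_k-8s_0\lambda-o(\lambda))$, uniformly in $k$.
\end{proof}

Let $\beta=\sum_x\big(\sum_ka_k(x)-\max_ka_k(x)\big)$. Fix $x$, and let $k^*$ maximize $a_k(x)$. Bound $\min(a_k,a_{k'(k)})$ by $a_k$ if $k\ne k^*$, and by $a_{k'(k^*)}$ if $k=k^*$. This gives
\[\sum_{k\text{ relevant}}\min\{a_k(x),a_{k'(k)}(x)\}\le2\sum_{k\ne k^*}a_k(x).\]
By Lemma \ref{lem:over}, $2\beta\ge n^{-\varepsilon/2}(\Wr-1)\to\infty$.

Given $w$, the pairs formed by a row and its label are i.i.d., and the best rule labels a row correctly with probability $1-\beta/n$. Reveal the labels of the first $\lceil n/2\rceil$ rows. Any rule then labels all other rows correctly with probability at most $(1-\beta/n)^{\lfloor n/2\rfloor}\to0$. On the other hand, every class occurs among the revealed rows, except with probability $\sum_ke^{-N_k/2}\le g/n\le1/(2\lambda)$. When this happens, a correct partition determines all labels. Hence $\Pp(\hat z\equiv z)\to0$.

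For the columns, exchange the two sides and take $\lambda=\log d$. The argument used only \eqref{e11} and the lower bound $2\lambda$ on the expected class sizes. That lower bound holds because $d/K\ge2\log d$. The analogue of the first part of \eqref{e11} is Lemma \ref{lem:lab}(i). For the second part, let $\ell$ be a relevant column class and $\ell'$ its minimizer. By \eqref{e2},
\[\E\sup_s|\tilde f(s)-f(s)|\le2\sum_k\sqrt{N_k}\,c_{1/2}(\alpha_{k\ell},\alpha_{k\ell'})\le\frac{2f(1/2)}{\sqrt L}\le\frac{6\lambda}{\sqrt L}.\]
There are at most $K$ relevant classes, so the second part fails with probability at most $2K^2/\sqrt L\to0$. \qed

\section{Proof of Corollary \ref{cor}}\label{app:C}

Assumption (A.1) holds for large $n$. The rows of $\alpha$ are distinct, so $\Wr\le gne^{-cd}\le1/n$ for some $c>0$. If $I=\infty$, then $\Wc=0$. Otherwise $\Wc$ is within constant factors of $de^{-nI}$. If $\limsup(\log d)/n<I$, then (A.2) holds and $\Wc\le d^{-\varepsilon}$ for some $\varepsilon>0$, so Theorem \ref{th:main} applies. If $\liminf(\log d)/n>I$, then $\Wc\ge d^\varepsilon$ for some $\varepsilon>0$, so Theorem \ref{th:conv} applies. \qed

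\end{document}
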